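# Multi-study Boosting with Tuned Hyperparameters: A Unique Transition Point for Merging vs. Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shyr, Sur, Parmigiani and Patil found the level of between-study heterogeneity at which an ensemble of boosted linear learners overtakes one learner trained on the merged data. Their theorem holds every hyperparameter fixed and assumes a sign condition. We make the comparison when the penalties, learning rates, stopping iterations and ensemble weights are all tuned. For $K$ studies of equal size with high-dimensional uncorrelated Gaussian predictors, we prove that the two tuned errors cross exactly once. This holds under any constraints on the weights and stopping iterations that permit one-step averaging. With unconstrained weights, the transition point solves an explicit quartic. It lies below $\sqrt K$ times the signal strength at every noise level, and $\sqrt K$ is sharp. We give extensions to correlated predictors and unequal study sizes, and a fixed design on which tuning removes the transition.

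**Keywords:** multi-study prediction, boosting, tuning, random matrices.

## 1. Introduction

An analyst with several comparable studies can merge them and fit one model, or fit a model to each study and combine the predictions. Merging uses the sample more efficiently, while ensembling protects against differences in the predictor-outcome relationship. Patil and Parmigiani (2018) observed that the better choice changes as these differences grow.

Guan, Parmigiani and Patil (2019) located the change for least squares and ridge regression. Shyr et al. (2022, Theorem 1) extended their result to boosting with linear learners. In both papers the hyperparameters are fixed, so each prediction error is affine in the heterogeneity. The transition point is the intersection of two lines, under the hypothesis that the merged line is steeper. Shyr et al. list fixed tuning as a limitation. Once both learners are tuned to the problem at hand, each error becomes a lower envelope of lines, and two such envelopes need not cross exactly once.

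Work that includes tuning has mostly assumed that all studies share one coefficient vector. Dobriban and Sheng (2020) found the optimal penalties and weights for ridge ensembles in that case. Patil, Du and Kuchibhotla (2023) analyzed bagging, and Ramchandran and Mukherjee (2026) found that tuned merging remains preferable under covariate shift. With differing coefficients, Zhang and Li (to appear) optimized weighted ridge estimators and Song, Bhattacharya and Sur (2024) analyzed pooled interpolators, both for transfer to an observed target study. To our knowledge, no transition point between tuned merging and tuned ensembling has been established, even for ridge regression.

We establish one here for boosting with ridge learners. No sign condition is assumed, the random effects may have unequal variances and be correlated, and data-driven rules attain the tuned errors. The result is asymptotic and concerns random designs with a linear mean, whereas the fixed-tuning theorem holds for any design and mean function. We show that some restriction on the design is unavoidable.

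## 2. Methods

### 2.1 Multi-study setup

Fix $K\ge2$. The training studies follow the linear mixed effects model
$$Y_k=X_k(\beta+\gamma_k)+\epsilon_k,\qquad k=1,\dots,K,$$
where $X_k\in\mathbb R^{n_k\times p}$, $\gamma_k\sim N(0,G)$, $\epsilon_k\sim N(0,\sigma^2I)$ and $\sigma^2>0$. All random quantities on the right are independent. The matrix $G$ may be singular, so some predictors may have no random effect.

The index $0$ denotes the merged study $(Y_0,X_0)$, of size $n_0=\sum_{k\ge1}n_k$. Put $S_k=X_k^TX_k/n_k$. We let $p\to\infty$ with $p/n_k\to\phi_k\in(0,\infty)\setminus\{1\}$ for $k=0,\dots,K$. Write $\pi_k=\lim n_k/n_0$ and $\rho=\sum_{k\ge1}\pi_k^2$. The studies are *balanced* if $n_1=\dots=n_K$. We then write $\phi=\phi_1$, and $\rho=1/K$.

We consider two settings.

**(U) Uncorrelated predictors.** The entries of the $X_k$ are i.i.d. $N(0,1)$. The vector $\beta$ is deterministic with $\|\beta\|^2\to r^2>0$. The matrix $G\succeq0$ is arbitrary subject to $\operatorname{tr}G\to h$ and $\|G\|_{\rm op}\to0$. Here we set $\Sigma=I$ and $F=\delta_1$.

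**(C) Correlated predictors.** The entries of the $X_k\Sigma^{-1/2}$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law tends to a law $F$ with mean 1. Also $\beta\sim N(0,r^2I/p)$ with $r^2>0$, and $G=hI/p$.

In both settings $h\ge0$ measures heterogeneity. **We rescale the outcome so that $r^2=1$.** Thus $h$ and $\sigma^2$ are in units of the signal strength.

### 2.2 Boosting with linear learners

On study $k$, the ridge learner is $B_k=(X_k^TX_k+n_k\lambda I)^+X_k^T$, where $+$ denotes the pseudoinverse. Running $\ell_2$ boosting for $M$ iterations with learning rate $\eta$ gives (Bühlmann and Yu, 2003)
$$\hat\beta_k=\sum_{m=1}^M\eta B_k(I-\eta X_kB_k)^{m-1}Y_k=\psi(S_k)X_k^+Y_k,\qquad \psi(s)=1-\Big(1-\frac{\eta s}{s+\lambda}\Big)^M,$$
with $\psi(0)=0$. Let $\Psi_M$ be the set of these filters for $\eta\in[0,1]$ and $\lambda\in[0,\infty]$. The merged estimator is $\hat\beta_0$, and an ensemble estimator is $\sum_{k\ge1}w_k\hat\beta_k$.

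### 2.3 Tuning and early stopping

The merged learner may use any $(\lambda,\eta,M)$. An *ensembling scheme* $\mathcal A$ specifies the choices open to the ensemble, and is of one of two kinds.

- An **untied scheme** is any set of vectors $(w_1,\dots,w_K;M_1,\dots,M_K)\in\mathbb R^K\times\mathbb N^K$ that contains $(1/K,\dots,1/K;1,\dots,1)$. Each study chooses $(\lambda_k,\eta_k)$ freely.
- A **tied scheme** has $w_k=1/K$ and one shared $(\lambda,\eta,M)$, subject to a budget $M\le\bar M\in\mathbb N\cup\{\infty\}$.

Untied schemes include equal weights, convex weights, and the constraint $\sum_kw_k=1$ used by Shyr et al. We call $\mathbb R^K\times\mathbb N^K$ the *unconstrained* scheme.

### 2.4 Performance comparison

The mean squared prediction error on a new study is $L(\hat\beta)+\operatorname{tr}(\Sigma G)+\sigma^2$, where
$$L(\hat\beta)=(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$
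Let $L_{\rm Merge}$ and $L_{\mathcal A}$ be the infima of the realized loss $L$ over the permitted hyperparameters. No tuning rule can do better, however it uses the data.

Set $(h_k,\sigma_k^2)=(h,\sigma^2)$ for $k\ge1$, and $(h_0,\sigma_0^2)=(\rho h,\ \sigma^2+(1-\rho)h)$. Let $v_k>0$ be the unique solution of
$$\frac1{\phi_k}=\frac{\sigma_k^2}{v_k}+\int\frac{(1+h_k)t}{(1+h_k)t+v_k}\,dF(t),\tag{1}$$
and put $I_k(t)=t/(h_kt+v_k)$.

**Proposition 1.** *Under (U) or (C), $L_{\rm Merge}$ and $L_{\mathcal A}$ converge in probability to constants $R_{\rm Merge}(h)$ and $R_{\mathcal A}(h)$, with*
$$R_{\rm Merge}=\int\frac{t\,dF(t)}{1+I_0(t)},\qquad R_{\mathcal A}\ge R_*:=\int\frac{t\,dF(t)}{1+\sum_{k\ge1}I_k(t)}.$$
*Under (U), the unconstrained scheme has $R_{\mathcal A}=R_*$. Under (U), for every scheme, there are also tuning rules based only on the training data whose losses converge in probability to $R_{\rm Merge}$ and $R_{\mathcal A}$.*

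All proofs are in the appendix. The merged data behave like a single study in which a fraction $1-\rho$ of the heterogeneity has become noise. The calculation builds on the ridge asymptotics of Dobriban and Wager (2018) and Dobriban and Sheng (2020), which concern $h=0$.

## 3. Results

### 3.1 Uncorrelated predictors

**Theorem 1.** *Assume (U) and balanced studies. For every ensembling scheme $\mathcal A$ there is a unique $\tau_{\mathcal A}\in(0,\infty)$ such that*
$$R_{\mathcal A}(h)\le R_{\rm Merge}(h)\quad\text{if and only if}\quad h\ge\tau_{\mathcal A},$$
*with equality exactly at $h=\tau_{\mathcal A}$. Moreover:*

*(a) For the unconstrained scheme, the transition point is the unique root $\tau_*\in(0,\sqrt K)$ of*
$$\frac1\phi=\frac{K-h^2}{1+h}\left\{\frac1K+\frac{\sigma^2}{h(K+h)}\right\}.\tag{2}$$

*(b) For every scheme, $\tau_*\le\tau_{\mathcal A}\le\max\{\tau_*,h_c\}$, where $h_c$ is the unique root in $(0,K-1)$ of*
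$$\frac1\phi=(K-1-h)\left\{\frac1{K-1}+\frac{\sigma^2}{h(1+h)}\right\}.\tag{3}$$
*If $K=2$, every scheme has $\tau_{\mathcal A}=\tau_*$.*

The comparison depends on $G$ only through its trace. Unequal variances therefore give a single point here, where Theorem 2 of Shyr et al. gives an interval.

Tuning also makes the transition point bounded. Untuned least squares with $\phi<1$ and equal weights has its transition at $\sigma^2\phi/(1-\phi)$, as follows from (9) below with constant filters. This diverges with the noise. By contrast, the tuned unconstrained ensemble wins whenever $h\ge\sqrt K$, and every scheme wins whenever $h\ge\max\{\sqrt K,K-1\}$.

**Corollary 1.** *In the setting of Theorem 1, let $\sigma^2\to\infty$. Then $\tau_*\to\sqrt K$. For the tied scheme with budget $\bar M$, $\tau_{\mathcal A}$ tends to the unique positive root of*
$$(K-1)(h^2-K)=K\left\{\frac K2\Big(1+\frac1{\bar M}\Big)-1-h\right\}_+^2.\tag{4}$$

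So $\sqrt K$ is the best constant in (a). For large $K$ the root of (4) is asymptotic to $K(1+1/\bar M)/4$, so the bound $K-1$ in (b) has the right order.

The corollary also measures what boosting adds to ridge regression. One iteration is optimal for the merged learner, but an average of shrunken fits can benefit from more. With many noisy studies, unlimited iterations halve the transition point of averaged ridge regression.

### 3.2 Correlated predictors

For balanced studies, write $v=v_1$, $\kappa=v/(1+h)$ and $\tilde\kappa=v/(K+h)$. All three are functions of $h$.

**Theorem 2.** *Assume (C) and balanced studies. The equations*
$$\int\frac{t^2\{h(K+h)t-(K-h^2)\kappa\}}{(t+\kappa)(t+\tilde\kappa)}\,dF(t)=0,\tag{5}$$
$$\frac{h-K\sigma^2/(1+h)}{K+h}=\int\frac{t\kappa}{t+\kappa}\,dF(t)\tag{6}$$
*have unique positive roots $\tau_1$ and $\tau_2$, respectively, and $\tau_1<\sqrt K$. For every scheme, $R_{\mathcal A}>R_{\rm Merge}$ when $h<\tau_1$, and $R_{\mathcal A}<R_{\rm Merge}$ when $h\ge\tau_2$.*

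*Suppose each fit, including the merged one, may instead be multiplied by a matrix weight $\omega_k(\Sigma)$ with $\omega_k$ continuous. The smallest limiting losses over nonrandom weights and hyperparameters are then $R_{\rm Merge}$ and $R_*$, and ensembling is strictly better if and only if $h>\tau_1$.*

With matrix weights, uniqueness and the $\sqrt K$ bound thus hold for every spectrum $F$. With scalar weights we obtain a finite transition interval.

### 3.3 Unequal sizes and fixed designs

**Proposition 2.** *Assume (U), with arbitrary study sizes and the unconstrained scheme. Ensembling is strictly better if and only if*
$$\sum_{k\ge1}\frac1{h+v_k}>\frac1{\rho h+v_0}.$$
*With $\tilde\rho=\sum_{k\ge1}\pi_k^{3/2}$, this holds whenever $h\ge(1-\tilde\rho)/(\tilde\rho-\rho)$.*

This threshold is again free of the noise level and the dimension. It equals $\sqrt K$ for balanced studies.

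Finally, we return to the finite-sample setting of Shyr et al. The designs are fixed and balanced, $G=\sigma_\gamma^2I$, and the criterion is $E\|X_{\rm test}(\hat\beta-\beta)\|^2$ with nonrandom hyperparameters. Their sign condition says that the coefficient of $\sigma_\gamma^2$ is larger for merging than for ensembling.

**Proposition 3.** *(a) Let $w_k=1/K$, and let all $K+1$ fits share $(\lambda,\eta,M)$, with $0<\lambda<\infty$ and $\eta>0$. If $X_{\rm test}^TX_{\rm test}$ is positive definite and commutes with $S_0$, then the sign condition holds unless $S_1=\dots=S_K$.*

*(b) There is a design on which the sign condition holds for every tuning in (a), yet tuned merging is strictly better than the tuned unconstrained ensemble for every $\sigma_\gamma^2\ge0$.*

Guan et al. verified the sign condition for least squares by Jensen's inequality, and (a) gives a boosting counterpart. Part (b) shows that a tuned transition cannot be deduced from the fixed-tuning theorem, and that Theorem 1 cannot hold for all designs.

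## 4. Numerical Illustration

The following values are evaluations of the formulas above. Take $K=4$, $1/\phi=15/8$ and $\sigma^2=5$. Untuned least squares favors merging up to $h=40/7\approx5.7$. Equations (2) and (3) give $\tau_*=1$ and $h_c\approx1.69$. For $1.7<h<5.7$, the untuned comparison therefore favors merging while every tuned scheme favors ensembling.

The table gives the high-noise transition points of Corollary 1.

| $K$ | tied, $\bar M=1$ | tied, $\bar M=2$ | tied, $\bar M=\infty$ | unconstrained |
|---|---|---|---|---|
| 4 | 2.2 | 2.0 | 2.0 | 2 |
| 16 | 8.1 | 6.3 | 4.7 | 4 |
| 64 | 32.1 | 24.3 | 16.6 | 8 |

## 5. Discussion

For balanced studies with uncorrelated predictors, the choice between tuned merging and tuned ensembling reduces to comparing the heterogeneity with one number. The signal, heterogeneity and noise levels that enter this comparison can all be estimated consistently. Uniqueness holds even for constrained schemes whose optimal hyperparameters we cannot write down.

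We have not proved uniqueness for unequal study sizes, or for correlated predictors with scalar weights. Nonlinear mean functions, study-specific predictor distributions, a few dominant random effects and component-wise learners are also outside our tuned analysis.

## 6. Appendix

Write $\overline{\rm tr}=p^{-1}\operatorname{tr}$. Besides the Marchenko–Pastur law, we use two published facts.

**(F1)** (Bai and Yin, 1993.) The extreme singular values of $X_k\Sigma^{-1/2}/\sqrt{n_k}$ converge to $|1-\sqrt{\phi_k}|$ and $1+\sqrt{\phi_k}$. Hence, with probability tending to one, every $X_k$ has full rank and the nonzero eigenvalues of every $S_k$ lie in a fixed interval $J=[s_-,s_+]\subset(0,\infty)$. Functions on $J$ are extended by zero outside $J$.

**(F2)** (Rubio and Mestre, 2011, Theorem 1.) For $\lambda>0$ and deterministic matrices $D$ of bounded operator norm,
$$\overline{\rm tr}\,D\{S_k(S_k+\lambda I)^{-1}-\Sigma(\Sigma+\lambda'I)^{-1}\}\to0$$
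in probability, where $\lambda'>0$ solves $1=\lambda/\lambda'+\phi_k\int t/(t+\lambda')\,dF$. By conditioning, $D$ may also be random and independent of $S_k$.

### Proof of Proposition 1

Sums over $k$ run over $\{0\}$ for merging and over $\{1,\dots,K\}$ for ensembling. Fix $f_k\in C(J)$ and continuous functions $\omega_k$, and consider
$$\hat\beta=\sum_kP_kX_k^+Y_k,\qquad P_k=\omega_k(\Sigma)f_k(S_k).$$
Scalar weights correspond to $\omega_k\equiv1$ and $f_k=w_k\psi_k$. Define
$$\zeta_k(s)=\frac{s}{(1+h_k)s+\phi_k\sigma_k^2}\in\Psi_1.$$

*Step 1: the loss under (C).* We claim that
$$L=\overline{\rm tr}\,\Sigma\Big\{I-2\sum_kP_k+\sum_{k\ne l}P_kP_l^T+\sum_kP_k\zeta_k(S_k)^+P_k^T\Big\}+o_P(1).\tag{7}$$
Given the designs, $\hat\beta-\beta$ is a centered Gaussian vector whose covariance has operator norm $O_P(1/p)$. So $L$ is within $o_P(1)$ of its conditional mean. For the ensemble, adding the contributions of $\beta$, the $\gamma_k$ and the $\epsilon_k$ gives (7).

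For merging, only the random effects need attention. Let $x_i$ be the rows of $X_0$, and put $D=S_0^+P_0^T\Sigma P_0S_0^+$ and $a_{ij}=(x_i^Tx_j)(x_j^TDx_i)$. The random effects contribute $hQ$, where
$$Q=\frac1{pn_0^2}\sum_{i,j}a_{ij}\,\mathbf 1\{i,j\text{ are in the same study}\}.$$
The Hanson–Wright inequality and a union bound give $\max_{i,j}|x_i^Tx_j/p-\mathbf 1\{i=j\}|=o_P(1)$.

The rows are exchangeable and $D$ does not depend on their order. We may therefore condition on the rows and assign them to studies uniformly at random. Two distinct rows share a study with probability $\rho+o(1)$, so the conditional mean of $Q$ is
$$\rho\,\overline{\rm tr}\,DS_0^2+(1-\rho)\phi_0\,\overline{\rm tr}\,DS_0+o_P(1).$$
The indicators of two pairs have covariance $O(1)$ if the pairs overlap and $O(1/n_0)$ otherwise. Their covariance matrix thus has absolute row sums $O(n_0)$. Also
$$\sum_{i\ne j}a_{ij}^2\le o_P(p^2)\,n_0^2\operatorname{tr}(DS_0DS_0)=o_P(p^3n_0^2).$$
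The conditional variance of $Q$ is therefore $o_P(p/n_0)$. This proves (7) with the stated $h_0$ and $\sigma_0^2$.

*Step 2: limits and the lower bound.* Let $\mathcal V$ be the span of the functions $s/(s+\lambda)$, $\lambda>0$. It is dense in $C(J)$, by uniqueness of Stieltjes transforms. For $f_k\in\mathcal V$, let $\hat f_k(t)$ be obtained by replacing each $s/(s+\lambda)$ with $t/(t+\lambda')$. By (1), $\hat\zeta_k=I_k/(1+I_k)$.

Apply (F2), twice for the cross terms, and use density. Every term of (7) then converges in probability to a constant, for all $f_k\in C(J)$. Call the limit $R(f)$. It is continuous in $f$.

For $f_k\in\mathcal V$, put $a_k=\omega_k\hat f_k$, $Z=\zeta_k(S_k)$ and $E=(a_k/\hat\zeta_k)(\Sigma)$. Expanding $(P_k-EZ)Z^+(P_k-EZ)^T\succeq0$ and using (F2) gives
$$\lim\overline{\rm tr}\,\Sigma P_kZ^+P_k^T\ge\int t\,a_k^2/\hat\zeta_k\,dF,$$
with equality if $f_k$ is a multiple of $\zeta_k$. Consequently
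$$R(f)\ge\int t\Big\{\Big(1-\sum_ka_k\Big)^2+\sum_k\frac{a_k^2}{I_k}\Big\}dF\ge\int\frac{t\,dF}{1+\sum_kI_k},\tag{8}$$
where the last step is Cauchy–Schwarz. The final bound extends to all continuous $f_k$ by density.

Both inequalities are equalities for $f_k=\zeta_k$ and $\omega_k=(1+I_k)/(1+\sum_lI_l)$. For merging this weight is $1$. For ensembling it is a scalar when $\Sigma=I$.

*Step 3: setting (U).* Let $\Theta=(\beta,\gamma_1,\dots,\gamma_K)$. With standard Gaussian designs, rotation invariance lets us replace $\Theta$ by $(\Theta^T\Theta)^{1/2}$ padded with zero rows, without changing the law of $L$. Under both (U) and (C), $\Theta^T\Theta\to\operatorname{diag}(1,h,\dots,h)$ in probability. Since $\hat\beta-\beta$ is Lipschitz in $\Theta$ with constant $O_P(1)$, the limit under (U) equals that under (C) with $\Sigma=I$.

Explicitly, let $\mu_k$ be the absolutely continuous part of the Marchenko–Pastur law with ratio $\phi_k$, and let $m_k=\int f_k\,d\mu_k$. Then
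$$R(f;h)=\Big(1-\sum_km_k\Big)^2+\sum_k\Big\{\int\Big(1+h_k+\frac{\phi_k\sigma_k^2}{s}\Big)f_k^2\,d\mu_k-m_k^2\Big\}.\tag{9}$$

*Step 4: uniformity.* Take $\omega_k\equiv1$ and let each $f_k$ be a real multiple of a boosting filter. Boosting filters are nonnegative, nondecreasing and concave on $(0,\infty)$. With $\|\cdot\|$ the supremum norm on $J$, this gives $|f_k'|\le\|f_k\|/s_-$ and $|f_k|\ge(s_-/s_+)\|f_k\|$ on $J$.

By the first bound, the set of such $f$ with $\max_k\|f_k\|\le1$ is precompact. Since $\sqrt L$ is Lipschitz in $f$ with constant $O_P(1)$, the convergence $L\to R$ is uniform on this set. Both functions are quadratic along lines through the origin, so uniformly over all such $f$,
$$|L-R(f)|\le o_P(1)\Big(1+\sum_k\|f_k\|^2\Big).$$
By the second bound and (F1), the noise contribution alone gives $R(f)\ge c\sum_k\|f_k\|^2$ for some $c>0$. Hence $|L-R|\le o_P(1)(1+R)$ uniformly. The infimum of $L$ over any set of hyperparameters therefore converges to the infimum of $R$.

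*Step 5: data-driven tuning under (U).* Here we do not assume that $r^2$ is known. We use moment estimators of the type in Dicker (2014). Put $b_k=X_k^TY_k/n_k$, $\theta_k=\beta+\gamma_k$ and $c_k=\|\theta_k\|^2+\sigma^2$. Given $\theta_k$, Gaussian conditioning yields
$$b_k=\frac{\|Y_k\|^2}{n_kc_k}\theta_k+\frac{\|Y_k\|}{n_k}\xi_k,\qquad \xi_k\sim N(0,I-\theta_k\theta_k^T/c_k),$$
with $\xi_k$ independent of $Y_k$. Hence, in probability,
$$b_1^Tb_2\to r^2,\qquad \|b_1\|^2-\frac{p\|Y_1\|^2}{n_1^2}\to r^2+h,\qquad\frac{\|Y_1\|^2}{n_1}\to r^2+h+\sigma^2.$$
The unnormalized form of (9) is linear in $(r^2,h,\sigma^2)$. Substituting these estimates, and $p/n_k$ for $\phi_k$, changes it by at most $o_P(1)(1+\sum_k\|f_k\|^2)$. By Step 4, hyperparameters that minimize the estimated risk to within $1/p$ attain the limiting infimum. ∎

### Two lemmas

For balanced studies, put $u=Kv_0$. Equation (1) becomes
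$$\frac1\phi=\frac{\sigma^2}{(1+h)\kappa}+\int\frac{t\,dF}{t+\kappa},\tag{10}$$
$$\frac1\phi=U_h(u),\qquad U_h(x):=\frac{\sigma^2+(1-1/K)h}{x}+\frac1K\int\frac{(K+h)t\,dF}{(K+h)t+x}.\tag{11}$$
The function $U_h$ is strictly decreasing. By (1) and (10), $v$ is increasing in $h$ and $\kappa$ is decreasing in $h$, and both are smooth. Proposition 1 gives
$$R_{\rm Merge}=\int\frac{t(ht+u)}{(K+h)t+u}\,dF,\qquad R_*=\int\frac{t(ht+v)}{(K+h)t+v}\,dF.\tag{12}$$

**Lemma 1.** *For balanced studies, $R_{\rm Merge}-R_*$ has the sign of the left side of (5). There is $\tau_1\in(0,\sqrt K)$ such that this is the sign of $h-\tau_1$.*

*Proof.* By (12), the sign is that of $u-v$, and hence that of $U_h(v)-1/\phi$. Using (1), $\int t\,dF=1$ and $y/(1+y)=y-y^2/(1+y)$,
$$\begin{aligned}U_h(v)-\frac1\phi&=\int\frac{t^2}{v}\left\{\frac{(1+h)^2}{(1+h)t+v}-\frac{(K+h)^2}{K\{(K+h)t+v\}}\right\}dF\\&=\frac{K-1}{K(K+h)v}\int\frac{t^2\{h(K+h)t-(K-h^2)\kappa\}}{(t+\kappa)(t+\tilde\kappa)}\,dF.\end{aligned}$$
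This is negative at $h=0$ and positive for $h\ge\sqrt K$.

Let $\mathbb E_j$ denote expectation under the law proportional to $t^j\,dF/\{(t+\kappa)(t+\tilde\kappa)\}$, and let $\bar t=\mathbb E_2t$. For $0<h<\sqrt K$, the sign is that of
$$\frac h{K-h^2}\cdot\frac{(K+h)\bar t}{\kappa}-1.$$
The first factor increases strictly from $0$ to $\infty$. It suffices to show that the second, which is positive and continuous on $[0,\sqrt K]$, is nondecreasing.

Regard $\bar t$ as a function of $(\kappa,\tilde\kappa)$. Then
$$e:=\frac{\partial\log\bar t}{\partial\log\kappa}=\mathbb E_2\frac\kappa{t+\kappa}-\mathbb E_3\frac\kappa{t+\kappa}\in[0,1],$$
because size-biasing lowers the mean of a decreasing function. Likewise $\tilde e:=\partial\log\bar t/\partial\log\tilde\kappa\in[0,1]$. Therefore
$$\frac d{dh}\log\frac{(K+h)\bar t}\kappa=\frac{1-\tilde e}{K+h}+\tilde e\,(\log v)'-(1-e)(\log\kappa)'\ge0.\qquad∎$$

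For $M\ge2$, the class $\Psi_M$ is not closed under multiplication by $\theta\in(0,1)$. The next lemma shows that allowing such shrinkage gains nothing.

**Lemma 2.** *Let $\mu$ be a nonzero finite measure on $J$ without atoms. Let $A,B>0$, let $\Omega$ be a polynomial, and set*
$$\mathcal Q(\psi)=\int(A+B/s)\psi^2\,d\mu+\Omega\Big(\int\psi\,d\mu\Big).$$
*Then for every $M$,*
$$\min_{\psi\in\Psi_M}\mathcal Q(\psi)=\min_{\theta\in[0,1],\ \psi\in\Psi_M}\mathcal Q(\theta\psi).$$

*Proof.* The minima exist because $(\theta,\eta,\lambda)$ ranges over a compact set. The case $M=1$ is immediate, and every constant in $[0,1]$ belongs to $\Psi_M$ on $J$. It remains to exclude a minimizer with $M\ge2$, $0<\theta<1$, $\eta>0$ and $0<\lambda<\infty$.

Write $\psi=\Phi(y)$, where
$$\Phi(y)=1-(1-1/y)^M,\qquad y=a+b/s>1,\qquad a=1/\eta\ge1,\qquad b=\lambda/\eta>0.$$
With $q=1-1/y$, differentiation gives
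$$\Big(\frac1\Phi\Big)'=M\Big(\sum_{j=0}^{M-1}q^{\,j-(M-1)/2}\Big)^{-2},\qquad \chi:=\frac{\Phi}{|\Phi'|}=\frac{y-1}M\sum_{j=1}^{M}\Big(1+\frac1{y-1}\Big)^j.$$
Pairing opposite powers shows that the first sum decreases strictly in $q\in(0,1)$. So $1/\Phi$ is strictly convex. Next, $\chi(y)-(y-1)$ is a nonconstant polynomial in $1/(y-1)$ with nonnegative coefficients. It is therefore positive, decreasing and strictly convex in $y$.

The derivative of $\mathcal Q$ at $\theta\psi$ in a direction $\xi$ is $2\int\delta\,\xi\,d\mu$, where $\delta=(A+B/s)\theta\Phi-c$ for a constant $c$. We may vary $\theta$ and $b$ in both directions, and we may increase $a$. Optimality gives
$$\int\delta\,\Phi\,d\mu=0,\qquad\int\delta\,|\Phi'|\,s^{-1}d\mu=0,\qquad\int\delta\,|\Phi'|\,d\mu\le0.\tag{13}$$
The first condition forces $c>0$. Hence $\delta/\Phi=\theta\{A+B(y-a)/b\}-c/\Phi$ is strictly concave in $y$. It has at most two zeros, so by the first condition it takes both signs. Thus there are $y_1<y_2$ in the range of $y$ such that $\delta>0$ on $(y_1,y_2)$ and $\delta<0$ outside $[y_1,y_2]$.

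Let $\ell$ be the affine function that agrees with $\chi$ at $y_1$ and $y_2$. By strict convexity, $\delta\cdot(\chi-\ell)<0$ almost everywhere. The function $\ell(y)-(y-1)$ is a chord of a positive decreasing function, and $1\le a<y_1$, so $\ell(a)>0$. Since $\ell(y)$ equals $\ell(a)$ plus a multiple of $1/s$, (13) gives
$$0=\int\delta\,|\Phi'|\,\chi\,d\mu<\int\delta\,|\Phi'|\,\ell\,d\mu=\ell(a)\int\delta\,|\Phi'|\,d\mu\le0,$$
a contradiction. ∎

### Proof of Theorem 1

*Step 1: the unconstrained scheme.* Here $R_{\mathcal A}=R_*$, so Lemma 1 gives a unique transition point $\tau_*\in(0,\sqrt K)$. For $F=\delta_1$, equation (5) reads
$$\kappa=\frac{h(K+h)}{K-h^2}.\tag{14}$$
Substituting into (10) gives (2), whose right side decreases strictly on $(0,\sqrt K)$.

*Step 2: when the constraints are inactive.* The optimal ensemble in (8) has $w_k=1/K$, $M=1$, $\lambda=\phi\sigma^2/(1+h)$ and formal learning rate
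$$\eta_*=\frac{K(1+\kappa)}{K+h+(1+h)\kappa}.\tag{15}$$
It belongs to every scheme if $\eta_*\le1$, that is, if $h-\kappa(K-1-h)\ge0$. This expression is negative at $0$, strictly increasing on $[0,K-1]$, and positive for $h\ge K-1$. By (10), its zero is the root $h_c$ of (3), whose right side is strictly decreasing. Hence
$$R_{\mathcal A}\ge R_*\ \text{ for all }h,\qquad R_{\mathcal A}=R_*\ \text{ for }h\ge h_c.\tag{16}$$
If $K=2$, then at $h=\tau_*$ equation (14) gives $\kappa(1-h)=h(2-h-h^2)/(2-h^2)<h$, so $h_c<\tau_*$. Part (b) therefore follows from (16) once the single crossing is proved.

*Step 3: a tangent line.* Fix $h_2\in[\tau_*,h_c]$, if this interval is nonempty. Let $\bar\kappa$ be the common value of $\kappa$ and $v$ at $h=0$. We construct an affine function $\ell$ with
$$\ell\ge u\ \text{ on }[0,\infty),\qquad\ell(h_2)=u(h_2),\qquad\ell(0)<\bar\kappa.\tag{17}$$
Equation (11) can be written as
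$$u=\phi\Big[\sigma^2+\Big(1-\frac1K\Big)h+\frac1K\min_z\{(K+h)(1-z)^2+uz^2\}\Big].$$
At $h_2$ the minimizer is $z=1/(1+x)$, where $x=u(h_2)/(K+h_2)$. By (11), $\phi z^2/K<\phi z/K<1$. Keeping this $z$ fixed, define
$$\ell(h)=\frac{\phi\{\sigma^2+(1-1/K)h+(1+h/K)(1-z)^2\}}{1-\phi z^2/K}.$$
The first two properties in (17) follow. Since $\bar\kappa=\phi\{\sigma^2+\bar\kappa/(1+\bar\kappa)\}$, the third is equivalent to $(1-z)^2+z^2\bar\kappa/K<\bar\kappa/(1+\bar\kappa)$. This rearranges to
$$(x-\bar\kappa)^2<(1-1/K)\,\bar\kappa(1+\bar\kappa).\tag{18}$$

We bound $x$ on both sides. Since $h_2\ge\tau_*$, we have $u(h_2)\ge v(h_2)\ge\bar\kappa$. As $h_2<K-1$, this gives $x\ge\bar\kappa/(2K-1)$.

Since $h_2\le h_c$, we have $h_2\le\kappa(h_2)(K-1-h_2)\le K\bar\kappa$. Equivalently, $h_2/\{(K+h_2)\bar\kappa\}\le1/(1+\bar\kappa)$. Thus
$$U_{h_2}\big((K+h_2)\bar\kappa\big)\le\frac{\sigma^2}{\bar\kappa}+\frac{1-1/K}{1+\bar\kappa}+\frac1{K(1+\bar\kappa)}=\frac1\phi,$$
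so $x\le\bar\kappa$. The two bounds give
$$(x-\bar\kappa)^2\le\Big(\frac{2K-2}{2K-1}\Big)^2\bar\kappa^2<\Big(1-\frac1K\Big)\bar\kappa^2,$$
which proves (18).

*Step 4: an ensemble that has caught up stays ahead.* Suppose $R_{\mathcal A}(h_1)\le R_{\rm Merge}(h_1)$ and $h_2>h_1$. We show that $R_{\mathcal A}(h_2)<R_{\rm Merge}(h_2)$. By (16) and Step 1, $h_1\ge\tau_*>0$, and the claim holds if $h_2\ge h_c$. Assume $h_2<h_c$, take $\ell$ from (17), and set
$$T(h)=\frac{h+u(h)}K,\qquad\bar T(h)=\frac{h+\ell(h)}K,\qquad d=\frac{\bar\kappa-\ell(0)}K>0.$$
By (12), $1-R_{\rm Merge}=1/(1+T)$. Given $\varepsilon\in(0,d)$, we can thus choose an ensemble $f$ in the scheme such that $\Gamma:=1-R(f;h_1)$ is positive and
$$1/\Gamma\le1+\bar T(h_1)+\varepsilon.\tag{19}$$

The terms in braces in (9) are nonnegative, so $\Gamma>0$ forces $m:=\sum_km_k>0$. By (9), for all $\theta$ and $h$,
$$1-R(\theta f;h)=2\theta m-\theta^2m^2\{1+T_f(h)\},$$
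where $T_f$ is a nonnegative, nondecreasing affine function. The maximum over $\theta$ is $1/\{1+T_f(h)\}$.

At $h_1$, this and (19) give $T_f(h_1)\le\bar T(h_1)+\varepsilon$. At $0$, the bound (8) gives $T_f(0)\ge\bar\kappa/K=\bar T(0)+d$. So the affine function $T_f-\bar T$ has slope at most $-(d-\varepsilon)/h_1$, and
$$0\le\Delta:=T_f(h_2)-T_f(h_1)\le\bar T(h_2)-\bar T(h_1)-(d-\varepsilon)\frac{h_2-h_1}{h_1}.$$
For small $\varepsilon$, adding (19) gives $1/\Gamma+\Delta<1+\bar T(h_2)=1+T(h_2)$. With $\theta=1/(1+m\Delta)\in(0,1]$, Cauchy–Schwarz now yields
$$1-R(\theta f;h_2)=\frac{\Gamma+m^2\Delta}{(1+m\Delta)^2}\ge\frac1{1/\Gamma+\Delta}>1-R_{\rm Merge}(h_2).$$

It remains to return from $\theta f$ to the scheme. As a function of one study's filter, with $w_k\ne0$ and everything else fixed, (9) has the form in Lemma 2. We can therefore replace each $\theta\psi_k$ in turn by an element of $\Psi_{M_k}$ without increasing the risk. The weights and stopping iterations are unchanged. For a tied scheme, apply Lemma 2 once, to the shared filter. In both cases
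$$R_{\mathcal A}(h_2)\le R(\theta f;h_2)<R_{\rm Merge}(h_2).$$

*Step 5: conclusion.* Both tuned risks are finite infima of affine functions, so they are continuous on $(0,\infty)$. By (16) and Step 1, the set $\{h:R_{\mathcal A}\le R_{\rm Merge}\}$ is a nonempty closed subset of $[\tau_*,\infty)$. By Step 4 it is a half-line $[\tau_{\mathcal A},\infty)$, with strict inequality in its interior. Continuity gives equality at the endpoint. ∎

### Proof of Corollary 1

The limit of $\tau_*$ follows from (2). Now fix $h$, let $\nu=\phi\sigma^2\to\infty$, and write $\mu=\mu_1$. From (10) and (11), $u\sim v\sim\nu$ and
$$u-v=\phi\left\{\frac{(1+h)^2}{1+h+v}-\frac{(K+h)^2}{K(K+h+u)}\right\}.$$
Together with (12), this gives
$$\nu^3(R_{\rm Merge}-R_*)\to\phi(K-1)(h^2-K).\tag{20}$$

For a shared filter $\psi$, (9) is a quadratic functional. Its minimizer $\psi_*$ over $C(J)$ has risk $R_*$. By (15), $1/\psi_*=A_*+B_*/s$ with $A_*\to(1+h)/K$ and $B_*\sim\nu/K$. Expanding about $\psi_*$ gives, uniformly in $\psi$,
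$$R(\psi)-R_*=(1+o(1))\frac\nu K\int\frac{(\psi-\psi_*)^2}s\,d\mu.\tag{21}$$

For $x\in[0,1]$ we have $1-(1-x)^M=Mx-\binom M2x^2+O(M^3x^3)$ and $1-(1-x)^M\ge1-e^{-Mx}$. So a boosting filter that is small on $J$ satisfies, uniformly in $M$,
$$\frac1\psi=A+\frac Bs+O(\psi),\qquad A=\frac1{M\eta}+\frac{M-1}{2M},\qquad B=\frac\lambda{M\eta}.$$
For given $M$, the pair $(A,B)$ ranges over $[(M+1)/(2M),\infty)\times[0,\infty)$.

By (21), filters with excess risk $O(\nu^{-3})$ satisfy $\nu\psi\to Ks$ in $L^2(\mu)$. By the two bounds in Step 4 of Proposition 1, this convergence is uniform on the support of $\mu$. For any filters with $\nu\psi\to Ks$ uniformly there, the identity $\psi_*-\psi=\psi\psi_*(1/\psi-1/\psi_*)$ turns (21) into
$$\nu^3\{R(\psi)-R_*\}=(1+o(1))K^3\int\{(A-A_*)s+B-B_*+o(1)\}^2\,s\,d\mu.$$
The measure $s\,d\mu$ is a probability measure with mean $1+\phi$ and variance $\phi$. Without the $o(1)$ term, the integral is therefore at least $\phi(A-A_*)^2$, with equality at $B=B_*-(1+\phi)(A-A_*)$. For fixed $(A,M)$ and large $\nu$, this choice of $B$ is admissible and gives $\nu\psi\to Ks$.

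Minimizing over $A$ and $M\le\bar M$ gives
$$\nu^3(R_{\mathcal A}-R_*)\to\phi K\left\{\frac K2\Big(1+\frac1{\bar M}\Big)-1-h\right\}_+^2.$$
Subtract this from (20). The limit of $\nu^3(R_{\rm Merge}-R_{\mathcal A})$ is strictly increasing in $h$ and vanishes at the root of (4). Theorem 1 then forces $\tau_{\mathcal A}$ to converge to that root. ∎

### Proof of Theorem 2

The claims about $\tau_1$ and matrix weights follow from Lemma 1, together with (8) and its equality case.

For $\tau_2$, take $w_k=1/K$, $M=1$, $\eta=K/(K+h)$ and $\lambda=\phi\sigma^2/(1+h)$. Every scheme permits this choice, and it makes $f_k$ a multiple of $\zeta_k$. The first inequality in (8) is then an equality, with $a_k=y/(K+h)$ and $y=t/(t+\kappa)<1$. Hence
$$R_{\mathcal A}\le\int t\left\{1-\frac{2Ky}{K+h}+\frac{K(K-1)y^2+K(1+h)y}{(K+h)^2}\right\}dF<\int t\Big(1-\frac{Ky}{K+h}\Big)dF.$$
By (12), the last expression is at most $R_{\rm Merge}$ if $u\ge(K+h)\kappa$, that is, if $U_h((K+h)\kappa)\ge1/\phi$. By (10) and (11), this says exactly that the left side of (6) is at least the right side.

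The left side of (6) increases strictly from $-\sigma^2$ to $1$. The right side decreases in $h$ and lies in $(0,1)$. So (6) has a unique root $\tau_2$, and ensembling is strictly better for $h\ge\tau_2$. ∎

### Proof of Proposition 2

The criterion is Proposition 1 with $F=\delta_1$. Put $\bar v=\sum_{k\ge1}\pi_k^2v_k$. Cauchy–Schwarz gives $\sum_{k\ge1}(h+v_k)^{-1}\ge(\rho h+\bar v)^{-1}$, so it suffices to show $\bar v<v_0$.

For $k=0,\dots,K$, equation (1) reads
$$\frac{v_k}{\phi_k}=\sigma^2+1+h-\frac{(1+h_k)^2}{1+h_k+v_k}.$$
Multiply by $\pi_k$, sum over $k\ge1$, and apply Cauchy–Schwarz again:
$$\frac{\bar v}{\phi_0}=\sigma^2+1+h-\sum_{k\ge1}\frac{\pi_k(1+h)^2}{1+h+v_k}\le\sigma^2+1+h-\frac{\tilde\rho^2(1+h)^2}{\rho+\rho h+\bar v}.$$
The hypothesis on $h$ says that $\tilde\rho(1+h)\ge1+\rho h$. Since $\rho<1$, the right side is then strictly less than $\sigma^2+1+h-(1+h_0)^2/(1+h_0+\bar v)$. So the right side of (1) for $k=0$, evaluated at $\bar v$, exceeds $1/\phi_0$. As it is decreasing in its argument, $\bar v<v_0$. ∎

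### Proof of Proposition 3

(a) The argument follows the pattern of Klein's trace inequality. Let $A=X_{\rm test}^TX_{\rm test}$ and $g(s)=\psi(s)/s$, with $g(0)=0$. The difference between the two coefficients of $\sigma_\gamma^2$ is
$$K^{-2}\sum_{k\ge1}\operatorname{tr}A\{g(S_0)S_k^2g(S_0)-\psi(S_k)^2\}.$$
The filter is increasing and strictly concave with $\psi(0)=0$. For $s>0$ and $t\ge0$, we thus have $g(s)>\psi'(s)\ge0$ and $0\le\psi(t)\le\psi(s)+\psi'(s)(t-s)$. Since $g(s)t=\psi(s)+g(s)(t-s)$,
$$g(s)^2t^2-\psi(t)^2\ge2\psi(s)\{g(s)-\psi'(s)\}(t-s)+\{g(s)^2-\psi'(s)^2\}(t-s)^2.$$

Let $e$ be a unit eigenvector of $S_0$ with eigenvalue $s>0$. Substitute $S_k$ for $t$, take the quadratic form at $e$, and sum over $k$. The linear terms cancel because $\sum_{k\ge1}S_k=KS_0$, which leaves
$$\sum_{k\ge1}e^T\{g(S_0)S_k^2g(S_0)-\psi(S_k)^2\}e\ge\{g(s)^2-\psi'(s)^2\}\sum_{k\ge1}\|(S_k-S_0)e\|^2.$$
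If $s=0$, then $S_ke=0$ for all $k$ and both sums vanish. Summing over a common eigenbasis of $A$ and $S_0$, weighted by the eigenvalues of $A$, proves (a).

(b) Take $K=2$, $p=3$, $\beta=(1,1,1)^T$ and $X_{\rm test}=I$. Let $X_1$ have rows $e_1^T,e_2^T$ and $X_2$ have rows $e_1^T,e_3^T$, where the $e_j$ are the coordinate vectors. Part (a) applies. The four outcomes are independent with mean 1 and variance $d=\sigma_\gamma^2+\sigma^2$.

Merging with $M=\eta=1$ and $n_0\lambda=d$ has risk $d/(2+d)+2d/(1+d)$. Every ensemble has the form $c_1X_1^TY_1+c_2X_2^TY_2$, with risk
$$\{(1-c_1-c_2)^2+d(c_1^2+c_2^2)\}+\sum_{k=1}^2\{(1-c_k)^2+dc_k^2\}.$$
The first part has minimum $d/(2+d)$, attained only at $c_1=c_2=1/(2+d)$. The second has minimum $2d/(1+d)$, attained only at $c_1=c_2=1/(1+d)$. These points differ, so the minimum of the sum exceeds the merged risk for every $d>0$. ∎

## References

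Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1275–1294.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98, 324–339.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Dobriban, E. and Sheng, Y. (2020). WONDER: weighted one-shot distributed ridge regression in high dimensions. *J. Mach. Learn. Res.* 21. arXiv:1903.09321.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46, 247–279.

Guan, Z., Parmigiani, G. and Patil, P. (2019). Merging versus ensembling in multi-study prediction: theoretical insight from random effects. arXiv:1905.07382.

Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. *J. Mach. Learn. Res.* 24. arXiv:2210.11445.

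Patil, P. and Parmigiani, G. (2018). Training replicable predictors in multiple studies. *Proc. Natl. Acad. Sci. USA* 115, 2578–2583.

Ramchandran, M. and Mukherjee, R. (2026). Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* 81, 592–602.

Shyr, C., Sur, P., Parmigiani, G. and Patil, P. (2022). Multi-study boosting: theoretical considerations for merging vs. ensembling. arXiv:2207.04588.

Song, Y., Bhattacharya, S. and Sur, P. (2024). Generalization error of min-norm interpolators in transfer learning. arXiv:2406.13944.

Zhang, H. and Li, H. (to appear). Transfer learning for ridge regression with random coefficients. *Statist. Sinica*. doi:10.5705/ss.202025.0232.
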